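# Optimal Confidence Set for Group Membership in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a joint confidence set for the memberships and coefficients of a panel with $G$ latent groups. Under a sign-symmetry condition on the errors, it has coverage at least $1-\alpha$ in every finite sample, whatever the cross-sectional dependence, heteroscedasticity, tails or group separation. This robustness costs nothing to first order once the panel has about $\log_2(G/\alpha)$ periods. With $T$ fixed and $N$ randomly sampled units, the set contains at most $\exp\{NH+o(N)\}$ partitions, where $H$ is the conditional entropy of a unit's membership given its data. An oracle that knows the population cannot do better, and with fewer periods no equally robust set attains the bound at every population. At the 95% level, ten periods suffice for up to six groups. The set also yields shrinking confidence intervals for misclassification rates and locates the group coefficients at rate $\sqrt N$.

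## 1 Introduction

Grouped panel models let units fall into a few latent groups with common coefficients (Bonhomme and Manresa 2015; Su, Shi, and Phillips 2016). In a short panel, any clustering algorithm typically misclassifies a positive fraction of the units, however large the cross-section. A researcher then needs to know which groupings are compatible with the data.

Dzemski and Okui (2024) turned this question into the problem of finding a confidence set for the $N$-dimensional vector of memberships. Their set is a product of unit-wise sets with a Bonferroni correction. It allows nonrandom memberships, nonparametric errors and cross-sectional dependence.

Their work leaves three questions open. The first is what can be done when many units are misclassified. Their theory takes $T\to\infty$ and needs a rate for the coefficient estimator that is known for *kmeans* only when the misclassified fraction vanishes (Dzemski and Okui 2021). The second is how small a confidence set for group membership can be, and what robustness costs. The third, raised in their conclusion, is how to handle statistics that average over units, such as the group coefficients.

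We answer all three for panels with sign-symmetric errors. Our confidence set is valid in finite samples under arbitrary cross-sectional dependence, and it uses no preliminary estimator. Suppose that $\alpha 2^T\ge GT$ and that the units obey a law of large numbers. Then *every* element of the set reproduces, as $N\to\infty$, the true joint distribution of data and coefficients. It follows that the set is as small, on the exponential scale, as any set available to an oracle who knows the coefficients, the group shares, the error distributions and that units are independent. When the groups overlap, every product set contains $G^{N-o(N)}$ partitions whenever it covers.

The required panel length is nearly exact. If $\alpha2^T<G-1$, or if $G\ge3$ and $\alpha2^T<T+1$, no equally robust confidence set attains the oracle size at every population. The threshold is therefore $\log_2(G/\alpha)$, up to a term of order $1+\log\log(2/\alpha)$.

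The existence of a finite threshold is not obvious. Under arbitrary cross-sectional dependence the panel may contain only $T$ independent observations, while the parameter has dimension $N$. Our test reflects the outcomes of selected periods around the hypothesized regression lines. It rejects if almost all reflected panels fit a $G$-group model worse than the observed panel does. The main step is a rigidity lemma: in the limit, a wrong hypothesis survives at most $GT$ of the $2^T$ reflections, however it was tailored to the data.

Recent work addresses other targets. Nishi and Okui (2026) use unit-wise membership sets for inference on a single unit's coefficient. They also describe bias-aware intervals for short panels due to González-Casasús. Akgun and Okui (2025) give selective tests conditional on the estimated groups. Marandon et al. (2022) control a false membership rate in parametric mixtures, Hur, Nath, and Allen (2026) give conformal sets for the label of a new point, and Wade and Ghahramani (2018) study Bayesian credible balls for partitions. We know of no earlier confidence set for all memberships that combines finite-sample robustness with optimal size.

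Several of our tools are standard. The coverage argument is the classical one for randomization tests (Hoeffding 1952). Sign changes are used to build confidence regions by Arlot, Blanchard, and Roquain (2010) and Csáji, Campi, and Weyer (2015). Fitting a mixture by making residuals symmetric goes back to Bordes, Mottelet, and Vandekerkhove (2006) and Hunter, Wang, and Hettmansperger (2007). Allman, Matias, and Rhodes (2009) show that logarithmically many measurements generically identify latent class models. The entropy bounds are counting arguments from source coding (Slepian and Wolf 1973). The induction in the rigidity lemma borrows the splitting step of Sauer (1972) and the idea of specialization from Hirschowitz (1985).

Section 2 sets up the model and Section 3 defines the confidence set. Section 4 states the main results. Section 5 treats computation and long panels with serially correlated, asymmetric errors. Section 6 lists what remains open. All proofs are in the appendix.

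## 2 Model

For $i=1,\dots,N$ and $t=1,\dots,T$, we observe $(y_{it},x_{it})$ with

$$y_{it}=x_{it}'\theta_{g_i^0}+u_{it}.\tag{1}$$

The memberships $g_i^0\in\mathbb G=\{1,\dots,G\}$ are unknown and nonrandom. The coefficients lie in a known compact set $\Theta\subset\mathbb R^p$ with nonempty interior. Groups may be empty or have equal coefficients, so $G\ge2$ is only an upper bound. We let $y_{it}\in\mathbb R^d$, with $x_{it}$ a $p\times d$ matrix. The leading case is $d=1$. The *intercept model* has $d=p=1$ and $x_{it}=1$.

To avoid arbitrary labels, we make inference on $\mathbf b^0=(b_1^0,\dots,b_N^0)$, where $b_i^0=\theta_{g_i^0}$. This vector determines both the partition and the group coefficients. It belongs to the set $\mathbb B_N$ of vectors in $\Theta^N$ with at most $G$ distinct entries.

Write $y_i,x_i,u_i$ for the time series of unit $i$, and $x\theta=(x_t'\theta)_{t\le T}$. Let $\Sigma=\{-1,1\}^T$. For $s\in\Sigma$, put $su=(s_tu_t)_{t\le T}$.

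**Assumption 1** (Sign symmetry). For every $s\in\Sigma$, the arrays $(x_i,su_i)_{i\le N}$ and $(x_i,u_i)_{i\le N}$ have the same distribution.

The same signs are applied to all units. The assumption holds if, given the regressors, the vectors $(u_{1t},\dots,u_{Nt})$ are independent over $t$ and each is distributed like its negative. It allows common factors of any strength, error distributions that vary over units and periods, and errors without moments.

**Remark 1.** Suppose that (1) also contains unit fixed effects and that, given the regressors, the error vectors are i.i.d. over time. Differences over disjoint pairs of periods then satisfy Assumption 1, even if the errors are skewed.

## 3 Confidence set for group membership

### 3.1 Definition

Fix $\alpha\in(0,1)$. A data-dependent set $C\subset\mathbb B_N$ is *honest* if $P(\mathbf b^0\in C)\ge1-\alpha$ for every $N$ and every data-generating process that satisfies (1) and Assumption 1. Its *size* $|C|$ is the number of distinct partitions of the units induced by its elements.

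A *labeled law* is a distribution $Q$ of $(x,y,b)$ under which $b$ takes at most $G$ values in $\Theta$. We always write $u=y-xb$. Let $m(Q)$ be the law of $(x,y)$, and let $Q^s$ be the law of $(x,\,xb+su,\,b)$. We call $Q$ *symmetric* if $Q^s=Q$ for all $s\in\Sigma$.

Each hypothesis $\mathbf b\in\mathbb B_N$ defines the labeled law

$$\widehat Q_{\mathbf b}=\frac1N\sum_{i=1}^N\delta_{(x_i,y_i,b_i)}.$$

Its marginal $\widehat m=m(\widehat Q_{\mathbf b})$ is the empirical distribution of the data and does not depend on $\mathbf b$.

### 3.2 Motivation of the test

The measure $m(\widehat Q^s_{\mathbf b})$ describes the panel obtained by reflecting $y_{it}$ around $x_{it}'b_i$ in the periods with $s_t=-1$. If $\mathbf b=\mathbf b^0$, every reflected panel has the same distribution as the observed one.

Suppose instead that some units with coefficient $\theta_g$ are assigned $\theta_h$. After reflection they have coefficient $\theta_g$ in some periods and $2\theta_h-\theta_g$ in the others. The reflected panel should then fit model (1) poorly. The difficulty is that the assignment may depend on the errors, which could conceal this pattern.

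### 3.3 Test statistic

For a finite signed measure $\nu$ on the space of $w=(x,u,b)$, define the kernel norm (see Gretton et al. 2012)

$$\|\nu\|^2=\iint e^{-\|w-w'\|_1}\,d\nu(w)\,d\nu(w').$$

Viewing labeled laws as distributions of $w$, put

$$\Delta(Q)=\Big\|Q-2^{-T}\sum_{s\in\Sigma}Q^s\Big\|,\qquad S(m)=\min\{\Delta(Q):m(Q)=m\}.$$

The minimum is over labeled laws. The quantity $\Delta(Q)$ vanishes exactly when $Q$ is symmetric. Hence $S(m)$ measures how far $m$ is from a $G$-group model with symmetric errors. Our test statistic is $S(\widehat m)$, and it is the same for all hypotheses.

### 3.4 Critical values

Let $\hat c_\alpha(\mathbf b)$ be the $(\lfloor\alpha2^T\rfloor+1)$th smallest of the $2^T$ numbers $S(m(\widehat Q_{\mathbf b}^s))$, $s\in\Sigma$. Our confidence set is

$$\widehat C_\alpha=\{\mathbf b\in\mathbb B_N:\ S(\widehat m)\ge\hat c_\alpha(\mathbf b)\}.$$

Thus $\mathbf b$ is retained if more than $\alpha2^T$ of its reflected panels fit at least as well as the observed panel.

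## 4 Validity and optimality of the confidence set

Coverage requires nothing beyond Assumption 1.

**Theorem 1.** *For all $N$, $T$ and $G$, the set $\widehat C_\alpha$ is honest.*

To study its size, we fix $T$, let $N\to\infty$, and suppose that the cross-section is informative.

**Assumption 2.**

1. (Law of large numbers) $\widehat Q_{\mathbf b^0}$ converges weakly in probability to a nonrandom symmetric labeled law $Q^0$.
2. (Regressors) For every $t$ and every $\delta\in\mathbb R^p\setminus\{0\}$, we have $Q^0(x_t'\delta=0)=0$.

Part 1 allows heterogeneous and weakly dependent units. It also allows the memberships to be related to the regressors and to the error variances. Part 2 holds in the intercept model, and for an intercept together with jointly continuous regressors. If Assumption 2 fails, the set remains valid but may be large.

A *benchmark* is a symmetric labeled law $Q^0$ that satisfies Assumption 2.2 and gives positive probability to exactly $G$ values $\theta_1,\dots,\theta_G$. *Sampling from* a labeled law means that the $(x_i,y_i,b_i^0)$ are i.i.d. draws from it. Under sampling from a benchmark, Assumption 2 holds, and Assumption 1 holds given $\mathbf b^0$.

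For a labeled law $Q$ with values $\theta_g$, define

$$\pi_g(x,y)=Q(b=\theta_g\mid x,y),\qquad H(Q)=-\mathbb E_Q\sum_g\pi_g\log\pi_g.$$

Finally, let $k=\lceil\log_2(2G)\rceil$ and

$$K(n)=\begin{cases}2^n,&n\le k,\\ 2^k+(G-1)(n-k),&n\ge k.\end{cases}$$

Our condition on the length of the panel is

$$\alpha2^T\ge K(T).\tag{2}$$

It is implied by $\alpha2^T\ge GT$, because $2^k\le kG$.

**Theorem 2.** *Let Assumption 2 and condition (2) hold.*

*(i) For any metric $\varrho$ of weak convergence,*
$$\sup_{\mathbf b\in\widehat C_\alpha}\varrho(\widehat Q_{\mathbf b},Q^0)=o_P(1).$$

*(ii) If $Q^0$ is a benchmark, then*
$$N^{-1}\log|\widehat C_\alpha|\le H(Q^0)+o_P(1).\tag{3}$$

*(iii) Suppose that $Q^0$ is a benchmark whose values $\theta_1,\dots,\theta_G$ are the true coefficients for every $N$. With $d_H$ the Hausdorff distance,*
$$\sup_{\mathbf b\in\widehat C_\alpha}d_H\big(\{b_1,\dots,b_N\},\{\theta_1,\dots,\theta_G\}\big)=O_P\big(\Delta(\widehat Q_{\mathbf b^0})\big).$$
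*The right-hand side is $O_P(N^{-1/2})$ if the units are independent and Assumption 1 holds.*

Part (i) settles inference on averages. For a function $f$, consider the range of $N^{-1}\sum_if(x_i,y_i,b_i)$ over $\mathbf b\in\widehat C_\alpha$. By Theorem 1, these ranges cover the true averages simultaneously for all $f$. By part (i), the length of the range tends to zero whenever $f$ is bounded and $Q^0$-almost surely continuous. Examples are the group shares, the fraction of units that a given rule misclassifies, and the fraction whose estimated effect has the wrong sign.

Part (iii) gives a finite-sample confidence set for the group coefficients that shrinks at the parametric rate. In the same regime, *kmeans* converges to a pseudo-true value (Bonhomme and Manresa 2015).

The next result shows that (3) cannot be improved and that product sets are far from it. The competing sets may depend on $Q^0$.

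**Theorem 3.** *Suppose that we sample from a benchmark $Q^0$, and let $\epsilon>0$.*

*(i) If $\liminf P(\mathbf b^0\in C)\ge1-\alpha$, then*
$$\liminf P\big(N^{-1}\log|C|>H(Q^0)-\epsilon\big)\ge1-\alpha.$$

*(ii) Suppose that $\pi_g>0$ almost surely for all $g$, and let $C_1,\dots,C_N\subset\mathbb G$ be any data-dependent sets. Then*
$$P\big(g_i^0\in C_i\text{ for all }i,\ \ \#\{i:C_i\ne\mathbb G\}\ge\epsilon N\big)\to0.$$

For example, take two equally large groups in the intercept model, with i.i.d. $N(0,\sigma^2)$ errors and intercepts $4\sigma/\sqrt T$ apart. The best classifier errs on 2.3% of the units. A valid product set contains $2^{N-o(N)}$ partitions whenever it covers. Under (2), our set contains about $2^{0.09N}$.

We say that a confidence set *attains the oracle size* at a benchmark $Q^0$ if it satisfies (3) under sampling from $Q^0$. A condition like (2) is necessary for this, whatever the procedure.

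**Theorem 4.** *In the intercept model, no honest confidence set attains the oracle size at every benchmark if (a) $\alpha2^T<G-1$, or (b) $G\ge3$ and $\alpha2^T<T+1$.*

Let $T^*(G,\alpha)$ be the smallest $T$ for which some honest set attains the oracle size at every benchmark of the intercept model.

**Corollary 1.** *For all $G\ge2$ and $\alpha\in(0,1)$,*
$$\log_2\frac{G-1}{\alpha}\ \le\ T^*(G,\alpha)\ \le\ \log_2\frac G\alpha+\log_2\log_2\frac2\alpha+4.$$
*If $G\ge3$, then also $T^*(G,\alpha)\ge\log_2(1/\alpha)+\log_2\log_2(2/\alpha)$.*

So $T^*$ is determined up to an additive constant if either $\alpha$ or $G\ge3$ is held fixed. For $\alpha=0.05$, Theorem 4 and condition (2) give the following panel lengths.

| $G$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Necessary $T$ | 5 | 8 | 8 | 8 | 8 |
| Sufficient $T$ | 8 | 9 | 10 | 10 | 10 |

## 5 Extensions

### 5.1 Bounding averages without enumerating partitions

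Consider all labeled laws $Q$ with $m(Q)=\widehat m$ such that $S(m(Q^s))\le S(\widehat m)$ on some set $A$ of more than $\alpha2^T$ sign vectors. This class allows fractional assignments and contains $\widehat Q_{\mathbf b}$ for every $\mathbf b\in\widehat C_\alpha$. The proof of Theorem 2(i) covers the whole class. Optimizing $\int f\,dQ$ over it therefore still gives valid intervals of vanishing length.

Fix $A$, the coefficient values of $Q$, and the coefficient values used to fit each reflected panel. Let $\omega_{ig}\ge0$ be the weight of unit $i$ on group $g$ under $Q$. Split it as $\omega_{ig}=\sum_h\omega^s_{igh}$, with $\omega^s_{igh}\ge0$, to describe the fit of panel $s$. The objective is linear in these weights, and each constraint bounds the norm of a linear function of them. This is a convex program with $O(N)$ variables.

The remaining search is over a set whose dimension does not depend on $N$. That dimension grows quickly with $G$ and $T$, and we do not claim that the search is cheap.

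### 5.2 Long panels without symmetry

In a long panel, Assumption 1 can be dropped. Following Ibragimov and Müller (2010) and Canay, Romano, and Shaikh (2017), split time into a fixed number $q$ of consecutive blocks. Estimate the coefficient of unit $i$ in block $j$ by $\hat b_{ij}=b_i^0+\varepsilon_{ij}$.

These estimates form a panel of type (1) with $q$ periods, $d=p$ and identity regressors. Apply Section 3 to it, with a tolerance $\eta>0$:

$$\widehat C^{\,\eta}_\alpha=\{\mathbf b:\ S(\widehat m)+\eta\ge\hat c_\alpha(\mathbf b)\}.$$

Let $\mathbb P_T$ be a class of data-generating processes with $T$ periods and any number of units.

**Assumption 3** (Finite-dimensional limits). Take any fixed $n$, any sequence $P_T\in\mathbb P_T$, and any units $i_1,\dots,i_n$, which may depend on $T$. Then $(\varepsilon_{i_1},\dots,\varepsilon_{i_n})$ is tight as $T\to\infty$, and each of its weak limit points is invariant under sign changes of the blocks.

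The assumption holds if the block errors of any fixed number of units are asymptotically centered normal and independent across blocks. This calls only for a central limit theorem in fixed dimension, which is compatible with serial correlation and skewness. Error standard deviations of order $\sqrt T$ are allowed, so a positive fraction of units may be misclassified.

**Theorem 5.** *Under Assumption 3, if $\eta_T\to0$ sufficiently slowly, then*
$$\liminf_{T\to\infty}\ \inf_{P\in\mathbb P_T}P\big(\mathbf b^0\in\widehat C_\alpha^{\,\eta_T}\big)\ge1-\alpha.$$
*If $\alpha2^q\ge K(q)$ and the panel of block estimates satisfies Assumption 2, then parts (i) and (ii) of Theorem 2 hold for $\widehat C_\alpha^{\,\eta_T}$.*

The theorem places no restriction on $N$ relative to $T$ and uses no long-run variance estimator. The entropy is now that of a membership given the block estimates.

## 6 Conclusion

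With about $\log_2(G/\alpha)$ periods, one confidence set for group membership can be valid in finite samples under arbitrary cross-sectional dependence and still attain the oracle size. The same set measures misclassification and locates the group coefficients.

Our optimality result concerns the exponent of the size. When $H(Q^0)=0$, it says only that the set is subexponential, and unit-wise tests such as those of Dzemski and Okui (2024) remain the tool for certifying particular units. We have not determined $T^*(G,\alpha)$ exactly, and we have not studied the procedure numerically. A cheaper statistic with the same guarantees would be valuable.

## A Proofs of main results

### A.1 Notation

Suprema over an empty confidence set are zero, and probabilities are outer probabilities where needed. We write $\mathbf 1=(1,\dots,1)\in\Sigma$ and multiply sign vectors componentwise.

The set of labeled laws is weakly closed, and $\Delta$, $m(\cdot)$ and $Q\mapsto Q^s$ are weakly continuous. Since $\Theta$ is compact, a family of labeled laws is relatively compact if its $(x,y)$-marginals are tight. In particular, the minimum that defines $S$ is attained.

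In terms of the Fourier transform $\hat\nu$,
$$\|\nu\|^2=\int|\hat\nu(\omega)|^2\prod_j\frac{d\omega_j}{\pi(1+\omega_j^2)}.$$
Hence $\|\cdot\|$ is a norm. By Fourier inversion and the Cauchy–Schwarz inequality, each Schwartz function $f$ has a constant $C_f$ with
$$\Big|\int f\,d\nu\Big|\le C_f\|\nu\|.\tag{A.1}$$

Let $\mathbb A=(\mathbb R^d)^T$, $\langle\xi,c\rangle=\sum_t\xi_t'c_t$ and $e_c(\xi)=\exp(\mathrm i\langle\xi,c\rangle)$. Vectors in $\mathbb A$ are *periodwise distinct* if any two of them differ in every period. For $J\subset\{1,\dots,T\}$, let $\Sigma_J=\{-1,1\}^J$, and let $\mathbb A_J$ contain the vectors that vanish outside $J$.

We often use the *rank principle*: a matrix whose entries are analytic in $a\in\mathbb A_J$ has its maximal rank for almost every $a$. This holds because the zero set of a nonzero analytic minor is null.

Let $W$ be a finite-dimensional space of complex analytic functions on $\mathbb A$. A set $D\subset\Sigma_J$ *determines* $W$ if, for some $a\in\mathbb A_J$, the only $w\in W$ with $w(sa)=0$ for all $s\in D$ is $w=0$. By the rank principle, this then holds for almost every $a\in\mathbb A_J$.

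### A.2 Proofs

**Proof of Theorem 1.** Let $V_s=S(m(\widehat Q^s_{\mathbf b^0}))$, so that $V_{\mathbf 1}=S(\widehat m)$. By Assumption 1, $(V_{sr})_{s\in\Sigma}$ has the same law for every $r\in\Sigma$. The order statistic $\hat c=\hat c_\alpha(\mathbf b^0)$ is unchanged by this reindexing. Therefore
$$P(V_{\mathbf 1}<\hat c)=2^{-T}\,\mathbb E\,\#\{r:V_r<\hat c\}\le2^{-T}\lfloor\alpha2^T\rfloor\le\alpha.\qquad\blacksquare$$

**Proof of Theorem 2.** *Part (i).* We prove the following deterministic claim.

*Let $Q_n^0$ and $Q_n$ be labeled laws with $Q_n^0\to Q^0$ and $m(Q_n)=m(Q_n^0)$, and let $0\le\eta_n\to0$. Suppose that*
$$A_n=\{s:\ S(m(Q_n^s))\le S(m(Q_n^0))+\eta_n\}$$
*has more than $\alpha2^T$ elements. Then $Q_n\to Q^0$.*

Every subsequence has a further subsequence along which $A_n=A$ is constant and $Q_n$ converges to a labeled law $Q$. Note that $\mathbf 1\in A$. Put $P_{n,\mathbf 1}=Q_n^0$. For the other $s\in A$, let $P_{n,s}$ attain $S(m(Q_n^s))$. Since $S(m(Q_n^0))\le\Delta(Q_n^0)$, we have for all $s\in A$
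$$m(P_{n,s})=m(Q_n^s),\qquad\Delta(P_{n,s})\le\Delta(Q_n^0)+\eta_n\to0.\tag{A.2}$$

Along a further subsequence, each $P_{n,s}$ converges to a symmetric labeled law $P_s$ with $m(P_s)=m(Q^s)$. By (2), $|A|>K(T)$. Lemma 3 gives $Q=P_s$ for all $s\in A$. Since $P_{\mathbf 1}=Q^0$, the claim follows. We also obtain $P_{n,s}\to Q^0$ for all $s\in A$.

By the claim, for each $\epsilon>0$ there is a neighborhood $\mathcal U$ of $Q^0$ such that $\widehat Q_{\mathbf b^0}\in\mathcal U$ implies $\varrho(\widehat Q_{\mathbf b},Q^0)\le\epsilon$ for all $\mathbf b\in\widehat C_\alpha$. Assumption 2.1 completes the proof.

*Part (ii).* Let $g(b)$ be the index of the $\theta_g$ nearest to $b$. A labeled law close to $Q^0$ gives mass to a small ball around each $\theta_g$. It therefore has exactly one value in each ball and no other values. By part (i), with probability approaching one, each $\mathbf b\in\widehat C_\alpha$ induces the same partition as $(g(b_i))_{i\le N}$.

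Fix $\epsilon>0$. There are continuous functions $\tilde\pi_g(x,y)$, bounded away from zero and summing to one, such that
$$\mathbb E_{Q^0}\big[-\log\tilde\pi_{g(b)}(x,y)\big]<H(Q^0)+\epsilon.$$
To find them, mix $(\pi_g)_g$ with a small multiple of the uniform distribution and approximate the result by continuous functions.

The integrand is bounded and $Q^0$-almost surely continuous. By part (i), with probability approaching one, every $\mathbf b\in\widehat C_\alpha$ satisfies
$$\prod_{i=1}^N\tilde\pi_{g(b_i)}(x_i,y_i)\ge e^{-N(H(Q^0)+2\epsilon)}.$$
These products sum to one over $\mathbb G^N$, so at most $e^{N(H(Q^0)+2\epsilon)}$ label vectors satisfy the inequality.

*Part (iii).* We show that there are a neighborhood $\mathcal U$ of $Q^0$ and a constant $M$ such that the supremum is at most $M\Delta(\widehat Q_{\mathbf b^0})$ whenever $\widehat Q_{\mathbf b^0}\in\mathcal U$.

**Step 1: Normalization.** Suppose not. Then there are sequences as in the claim, with $\eta_n=0$, for which the Hausdorff distance exceeds $n\Delta(Q_n^0)$. Take $A$ and $P_{n,s}$ as above. Write $\theta_{nh}$ and $\theta_{nh}^s$ for the values of $Q_n$ and $P_{n,s}$ that converge to $\theta_h$.

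Let $\rho_n$ be the largest of all the distances $\|\theta_{nh}-\theta_h\|$ and $\|\theta^s_{nh}-\theta_h\|$. Then $0<\rho_n\to0$ and $\Delta(Q_n^0)=o(\rho_n)$. Along a subsequence,
$$(\theta_{nh}-\theta_h)/\rho_n\to\dot\theta_h,\qquad(\theta^s_{nh}-\theta_h)/\rho_n\to\dot\theta_h^s.$$
These limits are not all zero, and $\dot\theta_h^{\mathbf 1}=0$. Hence the vectors $\delta_h^s=\dot\theta_h^s-\dot\theta_h$ are not all zero. We derive a contradiction.

**Step 2: Test functions.** Abbreviate $e_h=e_{x\theta_h}$. Let $B(x,a)$ be the linear map that sends complex numbers $(\phi_{rh})_{r\in\Sigma,h\le G}$ and $(\psi_{sh})_{s\in A,h\le G}$ to
$$\Big(\sum_h(\phi_{rh}-\psi_{sh})\,e_h(sra)\Big)_{s\in A,\ r\in\Sigma}.$$
Its kernel always has dimension at least $G$. Let $O$ be the open set of $(x,a)$ where the dimension equals $G$. By Assumption 2.2 and Lemmas 1(a) and 2, $O$ has full measure under the product of the law of $x$ and Lebesgue measure. On $O$, the orthogonal projection $\Pi(x,a)$ onto the complement of the range of $B(x,a)$ is smooth.

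Let $(\chi_{sr})$ be a row of $\Pi$ multiplied by a smooth function with compact support in $O$. Since $\Pi B=0$, we have for every $h$
$$\sum_{s\in A}\chi_{sr}e_h(sra)=0\ \text{ for all }r,\qquad\sum_{r\in\Sigma}\chi_{sr}e_h(sra)=0\ \text{ for all }s.$$
Define
$$F_s(x,y)=\int\sum_{r}\chi_{sr}(x,a)\,e^{\mathrm i\langle sra,y\rangle}\,da.$$
These are Schwartz functions with compact support in $x$. The two identities above give, for all $x$, $u$ and $h$,
$$\sum_{s\in A}F_s(x,x\theta_h+su)=0,\qquad\sum_{r\in\Sigma}F_s(x,x\theta_h+ru)=0\quad(s\in A).\tag{A.3}$$
Put $\Gamma_{sh}(\delta)=\mathbb E_{Q^0}\big[1\{b=\theta_h\}\langle\nabla_yF_s(x,y),x\delta\rangle\big]$.

**Step 3: Two expansions.** Let $I_n=\sum_{s\in A}\int F_s\,dm(Q_n^s)$. By the first identity in (A.3),
$$I_n=\sum_{s,h}\mathbb E_{Q_n}\Big[1\{b=\theta_{nh}\}\big(F_s(x,x\theta_{nh}+su)-F_s(x,x\theta_h+su)\big)\Big].$$
A first-order Taylor expansion has a remainder that is uniformly $O(\rho_n^2)$. Since $Q_n\to Q^0$ and $Q^0$ is symmetric, $I_n/\rho_n\to\sum_{s,h}\Gamma_{sh}(\dot\theta_h)$.

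We also have $I_n=\sum_s\mathbb E_{P_{n,s}}F_s(x,xb+u)$. After multiplication by a smooth cutoff in $b$ that equals one on $\Theta$, the integrand is a Schwartz function of $(x,u,b)$. By (A.1) and (A.2), replacing $P_{n,s}$ by its symmetrization $\bar P_{n,s}=2^{-T}\sum_rP_{n,s}^r$ changes $I_n$ by $o(\rho_n)$.

By the second identity in (A.3), $\mathbb E_{\bar P_{n,s}}[1\{b=\theta^s_{nh}\}F_s(x,x\theta_h+u)]=0$. Since $\bar P_{n,s}\to Q^0$, the same expansion gives $I_n/\rho_n\to\sum_{s,h}\Gamma_{sh}(\dot\theta^s_h)$. Comparing the two limits yields
$$\sum_{s,h}\Gamma_{sh}(\delta_h^s)=0.\tag{A.4}$$

**Step 4: Rigidity.** Let $\lambda_h(x,a)=\mathbb E_{Q^0}[1\{b=\theta_h\}e^{\mathrm i\langle a,u\rangle}\mid x]$, which is invariant under sign changes of $a$. Put
$$f_{sr}(x,a)=\sum_h\lambda_h(x,a)\,\langle sra,x\delta_h^s\rangle\,e_h(sra).$$
Equation (A.4) says that $\mathbb E\int\sum_{s,r}\chi_{sr}f_{sr}\,da=0$. The row of $\Pi$ and the smooth multiplier were arbitrary, so $\Pi f=0$ almost everywhere. Thus $f(x,a)$ lies in the range of $B(x,a)$ for almost every $(x,a)$.

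For almost every $x$, the vectors $x\theta_h$ are periodwise distinct, and each of the vectors $x\delta_h^s$ and $x(\delta_h^s-\delta_h^{s'})$ is either zero or nonzero in every period. Fix such an $x$ and let $U=\operatorname{span}\{e_h\}$. Consider the space of arrays with
$$\phi_r\in U,\qquad\psi_s\in U+\sum_h\lambda_h\langle\,\cdot\,,x\delta_h^s\rangle e_h,$$
where $\lambda\in\mathbb C^G$ is arbitrary but common to all $s$. By Lemma 1, this space satisfies the conditions of Lemma 2.

Since $f$ is in the range of $B$, for almost every $a$ some array with $\lambda_h=\lambda_h(x,a)$ solves (A.5). Lemma 2 then gives $\psi_s=\phi_r\in U$. Distinct exponentials are linearly independent over the polynomials, so $\lambda_h(x,a)\,x\delta_h^s=0$ for all $s$ and $h$.

By continuity in $a$, $\lambda_h(x,0)\,x\delta_h^s=0$ for almost every $x$. But $\lambda_h(x,0)=Q^0(b=\theta_h\mid x)$ is positive with positive probability. Assumption 2.2 forces $\delta_h^s=0$ for all $s$ and $h$, contradicting Step 1.

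Finally, $\Delta(\widehat Q_{\mathbf b^0})$ is the norm of an average of $N$ Hilbert-space elements of norm at most 2. They have mean zero by Assumption 1. Under independence, $\mathbb E\Delta(\widehat Q_{\mathbf b^0})^2\le4/N$. $\blacksquare$

**Proof of Theorem 3.** Part (i) follows from Lemma 4. For part (ii), choose $c>0$ with $Q^0(\min_g\pi_g<c)<\epsilon/4$. With probability approaching one, at most $\epsilon N/2$ units have $\min_g\pi_g(x_i,y_i)<c$. If, on this event, at least $\epsilon N$ of the sets $C_i$ omit a group, then the conditional coverage probability given the data is at most $(1-c)^{\epsilon N/2}$. $\blacksquare$

**Proof of Theorem 4.**

**Step 1: Reduction.** It suffices to find a labeled law $Q$, a set $A\subset\Sigma$ with $|A|>\alpha2^T$, and benchmarks $P_s$ such that
$$m(P_s)=m(Q^s)\quad\text{and}\quad H(P_s)<H(Q^s)\qquad\text{for all }s\in A.$$

To see this, draw $(u_i,b_i^0)$ i.i.d. from $Q$, draw one independent uniform $s\in\Sigma$, and give unit $i$ the errors $su_i$. Given $\mathbf b^0$, Assumption 1 holds. An honest set $C$ therefore covers with probability at least $1-\alpha$.

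Given $s\in A$, we are sampling from $Q^s$, and the data have the same distribution as under $P_s$. If $C$ attains the oracle size at $P_s$, then $N^{-1}\log|C|\le H(P_s)+o_P(1)$. By Lemma 4 applied to $Q^s$, its coverage given $s$ tends to zero. If this holds for every $s\in A$, the overall coverage is at most $1-|A|2^{-T}+o(1)$, which is eventually below $1-\alpha$.

**Step 2: Case (a).** Choose distinct $\theta_1,\dots,\theta_G$ and any $A$ with $|A|=\lfloor\alpha2^T\rfloor+1\le G-1$. The finitely supported real signed measures on $\mathbb R^T$ form an integral domain under convolution. The homogeneous system
$$\sum_{h=1}^G\nu_h*\delta_{\theta_hs}=0,\qquad s\in A,$$
has fewer equations than unknowns, so it has a nonzero solution. Translating all $\nu_h$ by the same vector, we may assume that they are supported in the open positive orthant.

Let $\nu=\sum_h\nu_h\otimes\delta_{\theta_h}$, a signed measure on pairs $(u,b)$. For $s\in A$, its image under $y=b\mathbf 1+su$ is zero, because $sy=bs+u$. In particular $\nu$ has total mass zero, so its positive part $\nu^+$ has mass $c>0$.

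No two atoms of $\nu$ are related by a sign change of $u$. Hence there is a finitely supported benchmark $Q^0$ that charges every atom of $\nu^-$ and no atom of $\nu^+$. For instance, symmetrize $\nu^-$, add atoms at each $(0,\theta_h)$, and normalize.

For small $\tau>0$, $Q=Q^0+\tau\nu$ is a labeled law, and $m(Q^s)=m(Q^0)$ for $s\in A$. The Shannon entropy of $(u,b)$ under $Q$ exceeds that under $Q^0$ by $c\tau\log(1/\tau)+O(\tau)$, which is positive for small $\tau$. This entropy equals that of $(y,b)$ under $Q^s$, and the entropy of $y$ is unchanged. Therefore $H(Q^s)>H(Q^0)$, and we take $P_s=Q^0$.

**Step 3: Case (b).** If $T=1$, case (a) applies, so let $T\ge2$. Choose distinct coefficients with $\theta_2=\theta_1+c$ and $\theta_3=\theta_1-c$. Let $\iota_t$ be the $t$th unit vector. Define a benchmark $P$ with equal group shares, in which the errors of group 1 are uniform on $\{0,\pm2c\iota_1,\dots,\pm2c\iota_T\}$ and all other groups have zero errors.

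Under a second law $R$, let $y=\theta_1\mathbf 1$ and let $b$ be uniform on $\{\theta_2,\theta_3\}$. Put $Q=(P+R)/2$. Let $A$ consist of $\mathbf 1$ and the $T$ sign vectors with a single negative entry.

If $s$ reverses period $t$ only, then under $R^s$ the outcome is $\theta_1\mathbf 1\pm2c\iota_t$ with equal probabilities. So for every $s\in A$, relabeling all the mass of $R^s$ as $\theta_1$ turns $Q^s$ into a benchmark $P_s$ with the same marginal.

Under $P_s$, outcomes in group 1 have a coordinate equal to $\theta_1$, while outcomes in group $h\neq1$ equal $\theta_h\mathbf 1$. Hence $H(P_s)=0$. Under $Q^s$, the outcomes generated by $R^s$ also occur in group 1 of $P$, so $H(Q^s)>0$. $\blacksquare$

**Proof of Corollary 1.** The first lower bound is Theorem 4(a). It implies $T^*+1\ge\log_2(2/\alpha)$, and Theorem 4(b) then gives the second.

For the upper bound, put $v=2^T/G$ and $\ell=\log_2(2/\alpha)>1$. Since $2G\le2^k<4G$, we have $K(T)\le G(3+\log_2v)$ for $T\ge k$. At $v=8\ell/\alpha$,
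$$3+\log_2v=5+\ell+\log_2\ell\le8\ell=\alpha v.$$
The function $\alpha v-\log_2v$ increases beyond this point. Hence (2) holds once $2^T\ge8G\ell/\alpha$, and Theorems 1 and 2 apply. $\blacksquare$

**Proof of Theorem 5.** Fix $\eta>0$ and a sequence $P_T\in\mathbb P_T$, and write $\widehat Q=\widehat Q_{\mathbf b^0}$. By Assumption 3 with $n=1$, the mean measures of $\widehat Q$ are tight. So every subsequence has a further subsequence along which $\widehat Q$ converges in distribution to a random labeled law $\mathsf Q$.

For bounded continuous functions $f_1,\dots,f_n$ of $(u,b)$,
$$\mathbb E\prod_{l=1}^n\int f_l\,d\widehat Q^s=N^{-n}\sum_{i_1,\dots,i_n}\mathbb E\prod_{l=1}^nf_l(s\varepsilon_{i_l},b^0_{i_l}).$$
Each summand differs from its value at $s=\mathbf 1$ by $o(1)$, uniformly over the tuples. Otherwise, take the worst tuple for each $T$ and pass to a subsequence along which its coefficients converge and its errors converge in law. The limit would contradict Assumption 3.

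These mixed moments determine the law of a random probability measure. Hence $\mathsf Q^s$ and $\mathsf Q$ have the same distribution for every $s$.

By Lemma 5, the vector $(S(m(\widehat Q^s)))_s$ converges in distribution to $(V_s)_s$, where $V_s=S(m(\mathsf Q^s))$. Let $c$ be the $(\lfloor\alpha2^q\rfloor+1)$th smallest $V_s$. The portmanteau theorem and the argument for Theorem 1 give
$$\limsup P_T(\mathbf b^0\notin\widehat C^{\,\eta}_\alpha)\le P(V_{\mathbf 1}+\eta\le c)\le P(V_{\mathbf 1}<c)\le\alpha.$$
This proves uniform coverage for each fixed $\eta$. A diagonal argument and monotonicity in $\eta$ extend it to every $\eta_T$ that vanishes slowly enough.

The last statement follows from the proof of Theorem 2(i) and (ii), whose claim allows a vanishing tolerance. $\blacksquare$

### A.3 Supporting lemmas

**Lemma 1** (Interpolation on sign orbits). *Let $c_1,\dots,c_n\in\mathbb A$ be periodwise distinct, and let $J\ne\emptyset$.*

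*(a) Every $D\subset\Sigma_J$ with $|D|\ge n$ determines the span of $e_{c_1},\dots,e_{c_n}$.*

*(b) Let each of $\dot c_1,\dots,\dot c_n\in\mathbb A$ be either zero or nonzero in every period. If $|J|\ge2$ and $2^{|J|-1}\ge n$, then $\Sigma_J$ determines the span of the functions $e_{c_h}$ and $\langle\cdot,\dot c_h\rangle e_{c_h}$, $h\le n$.*

*Proof.* (a) Take distinct $s^1,\dots,s^n\in D$. For $t\in J$, choose $v_t\in\mathbb R^d$ such that the numbers $\gamma_{ht}=v_t'c_{ht}$ are distinct over $h$, and set $a_t=\tau_tv_t$. Then
$$\det\big(e_{c_h}(s^ja)\big)_{j,h}=\sum_\sigma\operatorname{sgn}(\sigma)\exp\Big(\mathrm i\sum_{t\in J}\tau_t\ell_t(\sigma)\Big),\qquad\ell_t(\sigma)=\sum_js_t^j\gamma_{\sigma(j)t},$$
where $\sigma$ runs over permutations.

Maximize $(\ell_t(\sigma))_{t\in J}$ lexicographically. The first component is maximal exactly when the rows with a positive first sign receive the indices $h$ with the largest $\gamma_{ht}$. Given this, the second is maximal exactly when the same rule is applied to the second period within each of the two classes of rows, and so on.

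The rows are distinct, so the final classes are singletons and the maximizer is unique. Its exponential cannot cancel. Hence the determinant is not identically zero.

(b) Fix $t\in J$. By (a), there are $a'\in\mathbb A_{J\setminus\{t\}}$ and sign vectors $s^1,\dots,s^n$ such that $E=(e_{c_h}(s^ja'))_{j,h}$ is invertible. Choose $v\in\mathbb A_{\{t\}}$ with $\langle v,\dot c_h\rangle\ne0$ whenever $\dot c_h\neq0$, and put $a=a'+\tau v$ with $\tau>0$.

Let $w=\sum_h(\beta_h+\lambda_h\langle\cdot,\dot c_h\rangle)e_{c_h}$, where $\lambda_h=0$ if $\dot c_h=0$. Suppose that $w(s^ja'\pm\tau v)=0$ for all $j$ and both signs. Multiply these equations by $E^{-1}$ and use $|e_{c_h}(\pm\tau v)|=1$. This gives
$$\big|\beta_h\pm\tau\langle v,\dot c_h\rangle\lambda_h\big|\le C\|\lambda\|,$$
with $C$ independent of $\tau$ and $w$. Hence $\tau|\langle v,\dot c_h\rangle||\lambda_h|\le C\|\lambda\|$ for every $h$. For large $\tau$ this forces $\lambda=0$, and then $\beta=0$. $\blacksquare$

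**Lemma 2** (Rigidity). *Let $A\subset\Sigma$ with $|A|>K(T)$. Let $\mathcal S$ be a finite-dimensional linear space of arrays $((\phi_r)_{r\in\Sigma},(\psi_s)_{s\in A})$ of analytic functions on $\mathbb A$. Suppose that, as the array ranges over $\mathcal S$ with the indices fixed,*

1. *the space of differences $\phi_r-\phi_{r'}$ is determined by every $D\subset\Sigma_J$ with $|D|\ge G$, for every $J$;*
2. *the spaces of differences $\psi_s-\psi_{s'}$ and $\phi_r-\psi_s$ are each determined by $\Sigma_J$ whenever $|J|\ge k$.*

*Then, for almost every $a\in\mathbb A$, every array in $\mathcal S$ that solves*
$$\phi_r(sra)=\psi_s(sra)\qquad\text{for all }r\in\Sigma,\ s\in A\tag{A.5}$$
*is constant, meaning that all its entries are the same function.*

*Proof.* We prove a more general statement. Let $F$ and $L$ be disjoint sets of periods, let $J=F\cup L$, and let $A\subset\Sigma_F$. Consider a space of arrays indexed by $r\in\Sigma_F$ and $s\in A$ that satisfies conditions 1 and 2, and the system
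$$(\phi_r-\psi_s)\big((sr,z)a\big)=0\qquad\text{for all }r\in\Sigma_F,\ s\in A,\ z\in\Sigma_L.\tag{A.6}$$
We claim that if
$$2^{|L|}|A|>K(|J|),\tag{A.7}$$
then for almost every $a\in\mathbb A_J$ all solutions are constant. The lemma is the case $L=\emptyset$, $F=\{1,\dots,T\}$.

The left-hand side of (A.7) is at most $2^{|J|}$, so (A.7) implies $|J|\ge k+1$. In particular, $K(|J|)=K(|J|-1)+G-1$. Conditions 1 and 2 pass to spaces of subarrays.

We use induction on $|F|$. If $F=\emptyset$, the single difference $\phi-\psi$ vanishes at $za$ for all $z\in\Sigma_J$, and condition 2 applies.

Otherwise, pick $t\in F$ and put $F'=F\setminus\{t\}$. Let $A'$ be the projection of $A$ onto $\Sigma_{F'}$. Let $A''\subset A'$ contain the vectors whose two extensions both lie in $A$. Then $|A|=|A'|+|A''|$.

*Case 1: $2^{|L|}|A''|\le G-1$.* Then $2^{|L|}|A'|>K(|J|-1)$. Specialize to $a_t=0$, so that the signs in period $t$ no longer affect the evaluation points.

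Choose one extension of each $r\in\Sigma_{F'}$, and one extension in $A$ of each $s\in A'$. The corresponding subarray of a solution solves (A.6) for $(F',L,A')$. There are finitely many such choices. By induction, for almost every $a\in\mathbb A_{J\setminus\{t\}}$ all these subarrays are constant. Every pair $(\phi_r,\psi_s)$ appears together in one of them, so the whole array is constant.

Constant arrays solve (A.6) for every $a$, and we have found an $a$ at which there are no other solutions. By the rank principle, the same holds for almost every $a\in\mathbb A_J$.

*Case 2: $2^{|L|}|A''|\ge G$.* Denote the two extensions of a sign vector by a subscript $\pm$. For $r\in\Sigma_{F'}$ and $s\in A''$, put
$$\Phi_r=\phi_{r+}-\phi_{r-},\qquad\Psi_s=\psi_{s+}-\psi_{s-}.$$
For $z\in\Sigma_L$, let $\xi^\pm=(sr,\pm1,z)a$.

At $\xi^+$, system (A.6) gives $\phi_{r+}=\psi_{s+}$ and $\phi_{r-}=\psi_{s-}$. At $\xi^-$, it gives $\phi_{r+}=\psi_{s-}$ and $\phi_{r-}=\psi_{s+}$. Therefore
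$$\Phi_r(\xi^+)=\Psi_s(\xi^+),\qquad\Phi_r(\xi^-)=-\Psi_s(\xi^-).\tag{A.8}$$

Regard (A.8) as a linear system in $(\Phi,\Psi)$ and specialize to $a_t=0$. Then $\xi^+=\xi^-$, so both $\Phi_r$ and $\Psi_s$ vanish at this point. For fixed $r$, the sign vectors $(sr,z)$ take $2^{|L|}|A''|\ge G$ distinct values. For fixed $s$, they exhaust $\Sigma_{J\setminus\{t\}}$, and $|J|-1\ge k$.

By conditions 1 and 2, (A.8) has only the zero solution for almost every $a\in\mathbb A_{J\setminus\{t\}}$. By the rank principle, it has only the zero solution for almost every $a\in\mathbb A_J$.

For such $a$, a solution of (A.6) has $\phi_{r+}=\phi_{r-}$ for all $r$, and $\psi_{s+}=\psi_{s-}$ for $s\in A''$. It thus reduces to an array indexed by $\Sigma_{F'}$ and $A'$. As $r_t$ takes both signs, so does $s_tr_t$. Hence the reduced array solves (A.6) for $(F',L\cup\{t\},A')$. Finally,
$$2^{|L|+1}|A'|\ge2^{|L|}|A|>K(|J|),$$
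so the induction hypothesis applies. $\blacksquare$

**Lemma 3** (A wrong labeling survives few reflections). *Let $Q$ be a labeled law whose regressors satisfy Assumption 2.2, and let $|A|>K(T)$. Suppose that for each $s\in A$ there is a symmetric labeled law $P_s$ with $m(P_s)=m(Q^s)$. Then $Q=P_s$ for every $s\in A$.*

*Proof.* All these laws have the same $x$-marginal. Let $\Theta_0$ be the finite set of all their coefficient values. For almost every $x$, the vectors $x\theta$, $\theta\in\Theta_0$, are periodwise distinct, and the hypotheses hold for the conditional laws given $x$. Fix such an $x$ and define
$$q_\theta(a)=\mathbb E_Q[1\{b=\theta\}e^{\mathrm i\langle a,u\rangle}\mid x],\qquad p_{s\theta}(a)=\mathbb E_{P_s}[1\{b=\theta\}e^{\mathrm i\langle a,u\rangle}\mid x].$$
Symmetry gives $p_{s\theta}(ra)=p_{s\theta}(a)$ for all $r\in\Sigma$.

Equate the conditional characteristic functions of $y$ under $Q^s$ and $P_s$ at the frequency $sra$:
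$$\sum_\theta q_\theta(ra)\,e_{x\theta}(sra)=\sum_\theta p_{s\theta}(a)\,e_{x\theta}(sra).$$
So for every $a$, the functions $\phi_r=\sum_\theta q_\theta(ra)e_{x\theta}$ and $\psi_s=\sum_\theta p_{s\theta}(a)e_{x\theta}$ solve (A.5).

Let $\mathcal S$ consist of all arrays in which each $\phi_r$ is a combination of the $e_{x\theta}$ over the values of $Q$, and each $\psi_s$ is a combination over the values of $P_s$. This space does not depend on $a$. The differences in condition 1 of Lemma 2 involve at most $G$ exponentials, and those in condition 2 involve at most $2G\le2^k$. Both conditions hold by Lemma 1(a).

Hence $\phi_{\mathbf 1}=\psi_s$ for almost every $a$. That is, $q_\theta(a)=p_{s\theta}(a)$ for all $\theta$ and almost every $a$. By continuity this holds for every $a$, and so $Q=P_s$. $\blacksquare$

**Lemma 4** (Small sets do not cover). *Suppose that we sample from any labeled law $Q$. For every data-dependent set $C$ and every $\epsilon>0$,*
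$$P\big(\mathbf b^0\in C,\ |C|\le e^{N(H(Q)-\epsilon)}\big)\to0.$$

*Proof.* Given the data, a label vector $(g_i)$ has probability $\prod_i\pi_{g_i}(x_i,y_i)$. By the law of large numbers, for the true vector this product is at most $e^{-N(H(Q)-\epsilon/2)}$ with probability approaching one. Each partition corresponds to at most $G!$ label vectors. The probability in the lemma is therefore at most $o(1)+G!\,e^{-N\epsilon/2}$. $\blacksquare$

**Lemma 5** (Continuity of the statistic). *The map $S$ is weakly continuous.*

*Proof.* Let $m_n\to m$, and couple $(x_n,y_n)\sim m_n$ with $(x,y)\sim m$ so that they converge almost surely. Take a labeled law with one of the two marginals. Draw $b$ from its conditional distribution and attach the same $b$ to the other observation. This gives a labeled law with the other marginal.

Put $w_n=(x_n,y_n-x_nb,b)$ and $w=(x,y-xb,b)$. We have $\|\delta_{w_n}-\delta_w\|^2=2(1-e^{-\|w_n-w\|_1})$, and sign changes preserve this distance. Applying the construction in both directions gives
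$$|S(m_n)-S(m)|\le2\,\mathbb E\sup_{b\in\Theta}\sqrt{2\big(1-e^{-\|w_n-w\|_1}\big)}.$$
The right-hand side tends to zero by compactness of $\Theta$ and dominated convergence. $\blacksquare$
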